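# When Does a Probabilistic Dependency Graph Determine a Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic dependency graph (PDG) selects joint distributions by minimizing a score, in which a parameter $\gamma$ weighs the graph against the probabilities attached to it. The minimizer is known to be unique if $\gamma$ is small, or if the PDG is a Bayesian network. We find the exact threshold for uniqueness on every weighted graph. Below it, all choices of probabilities that admit a finite score give a unique minimizer, although the score need not be convex. Above it, even consistent PDGs can have several. The threshold is given by a formula over brambles, and can be computed in polynomial time. We extend polynomial-time inference under bounded treewidth all the way to the threshold, and show that on every unweighted simple digraph, minimizing the score is NP-hard beyond it. We also show that, with the standard structural weights, conditional Bayesian networks are the only structures that never lose uniqueness.

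## 1 Introduction

Richardson and Halpern (2021) introduced PDGs to represent beliefs that may conflict. They score a distribution by its incompatibility with the PDG's conditional probability distributions (cpds), plus $\gamma$ times a measure of its misfit with the graph. They give two conditions under which exactly one distribution scores best. The first applies to any graph, but requires $\gamma\le\min_L\beta_L/\alpha_L$, where $\alpha_L$ and $\beta_L$ are the weights of edge $L$. The second allows any $\gamma>0$, but requires a Bayesian network (BN). Later work on inference relies on the first condition (Richardson, Halpern, and De Sa 2023; see also Richardson et al. 2026).

The two conditions have little in common. How much weight can a modeler put on a given graph and still be sure of specifying one distribution? Three examples show what an answer must explain.

**Example 1 (one observation).** Ada tosses $n\ge2$ fair coins, and a lamp lights if they all agree. This is a BN, so it has one optimal distribution for every $\gamma>0$. She then sees the lamp light, and records this by adding an edge. Only two worlds remain possible: all heads and all tails. If all weights are 1, giving probability $t$ to the first scores
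$$n\log 2+\big(\gamma(n-1)-n\big)\,h_2(t),$$
where $h_2$ is binary entropy. For $\gamma<n/(n-1)$, Ada concludes that $t=1/2$. For $\gamma>n/(n-1)$, she must be certain of the outcome, and nothing tells her which outcome to be certain of. □

It is tempting to blame this on a loss of convexity. But convexity can be lost much earlier than uniqueness.

**Example 2 (uniqueness without convexity).** Ada discards the lamp, and obtains two reports about each coin, both saying that it is fair. Among product distributions, the score is a constant plus $(\gamma-2)\sum_i h_2(t_i)$. Every other distribution scores worse than the product of its marginals. So the optimum is unique for $\gamma<2$. Yet on the segment of distributions under which all the coins agree, the score is strictly concave once $\gamma>2n/(2n-1)$. □

The point at which uniqueness fails also matters for computation.

**Example 3 (packing).** Ada believes that an item $X$ has distribution $\pi$ whichever bin $Y$ it is in, and that $Y$ is uniform whichever item $X$ is. This PDG has edges $X\to Y$ and $Y\to X$, and its score is
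$$D(\mu_X\|\pi)+D(\mu_Y\|\mathrm{unif})-(\gamma-2)\,I_\mu(X;Y).$$
For $\gamma<2$, the product distribution is the only optimum. For $\gamma>2$, the minimum reveals whether the items can be packed into bins of equal probability, which is an NP-hard question. □

In what follows, we attach a number $\gamma^*$ to each weighted graph, prove that it is the threshold for uniqueness, and study inference on both sides of it. Proofs are in the appendix.

## 2 Syntax

Like Richardson, Halpern, and De Sa (2023), we work directly with hyperedges. An empty source plays the role of the unit variable.

**Definition 2.1.** A *structure* $G$ consists of a finite set $N$ of variables and a finite set of edges. Each edge $L$ has

- a source $S_L\subseteq N$ and a nonempty target $T_L\subseteq N\setminus S_L$, whose union $F_L$ is its *family*;
- weights $\alpha_L\ge0$ and $\beta_L>0$.

A *PDG on $G$* gives each variable a finite nonempty set of values, and each edge a cpd $p_L(T_L\mid S_L)$. We call $G$ *unweighted* if $\alpha=\beta=\mathbf 1$. We call it a *simple digraph* if all sources and targets are single variables, and no two edges have both the same source and the same target. □

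Before Ada looked at the lamp, its cpd placed no constraint on the coins. Our first step is to remove edges of this kind. We borrow the word "barren" from Shachter (1986).

**Definition 2.2.** An edge $L$ is a *leaf* if $T_L$ meets the family of no other edge. It is *barren* if it is a leaf and $\alpha_L=1$. The *core* of $G$ is obtained by repeatedly deleting a barren edge, together with its target variables, until none is left. □

Deleting one barren edge leaves the others barren, so the order does not matter. If $\alpha=\mathbf 1$, the core has no leaves.

The *moral graph* of a structure joins two variables when they belong to a common family. A *bramble* is a nonempty collection of nonempty connected sets in this graph, any two of which intersect or are adjacent. A set *covers* a bramble if it meets every member. These objects go back to Seymour and Thomas (1993), who used them to characterize treewidth. We add a notion that takes direction into account.

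**Definition 2.3.** An edge $L$ *completes* a bramble $\mathcal B$ if $F_L$ covers $\mathcal B$ and $S_L$ does not. We write $\alpha(\mathcal B)$ and $\beta(\mathcal B)$ for the sums of $\alpha_L$ and $\beta_L$ over the edges that complete $\mathcal B$. □

For intuition, write a secret bit as a sum of random shares, one for each member of $\mathcal B$. Give each share to all the variables in that member. The sets that can recover the bit are exactly the covers. So to an edge that completes $\mathcal B$, the bit looks like fresh randomness produced by that edge. Trouble arises when too many edges claim the same bit.

## 3 Semantics

### 3.1 The Score

Richardson and Halpern define the score of a distribution $\mu$ under a PDG $M$ to be
$$[\![M]\!]_\gamma(\mu)=\sum_L\beta_L\,\mathbb E_{s\sim\mu(S_L)}D\big(\mu(T_L\mid s)\,\|\,p_L(T_L\mid s)\big)+\gamma\Big(\sum_L\alpha_LH_\mu(T_L\mid S_L)-H(\mu)\Big).$$
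We take $\gamma>0$ throughout, and call the minimizers *optimal*. They exist because the score is lower semicontinuous.

A PDG is *consistent* if some distribution matches all of its cpds. It is *feasible* if some world (that is, joint setting of the variables) gets positive probability from all of its cpds. An infeasible PDG gives every distribution an infinite score, so we set such PDGs aside.

**Definition 3.1.** A structure $G$ is *determinate at $\gamma$* if every feasible PDG on $G$ has exactly one optimal distribution. □

### 3.2 The Threshold For Uniqueness

**Definition 3.2.** The *threshold* of $G$ is
$$\gamma^*(G)=\min_{\mathcal B:\ \alpha(\mathcal B)>1}\ \frac{\beta(\mathcal B)}{\alpha(\mathcal B)-1},$$
where brambles and completing edges are those of the core. If there is no such bramble, then $\gamma^*(G)=\infty$. □

Our main result says that this formula is exact.

**Theorem 3.1.** *Let $G$ be a structure.*

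*(a) If $\gamma<\gamma^*(G)$, then $G$ is determinate at $\gamma$. Moreover, the optimum $\mu^*$ of a feasible PDG $M$ on $G$ satisfies*
$$[\![M]\!]_\gamma(\mu)-[\![M]\!]_\gamma(\mu^*)\ \ge\ \delta\,D(\mu\|\mu^*)\quad\text{for all }\mu.$$
*Here $\delta>0$ is the least of $\gamma$, the weights $\beta_L$ of the edges outside the core, and the numbers $\beta(\mathcal B)-\gamma(\alpha(\mathcal B)-1)$ for brambles $\mathcal B$ of the core.*

*(b) If $\gamma>\gamma^*(G)$, then some consistent PDG on $G$ has more than one optimal distribution. So does some PDG on $G$ whose cpds are strictly positive.*

*(c) If $\gamma=\gamma^*(G)$ and the core has no leaves, then some consistent PDG on $G$ has more than one optimal distribution.*

In particular, under Richardson and Halpern's convention that $\alpha=\mathbf 1$, a structure is determinate at $\gamma$ if and only if $\gamma<\gamma^*$.

Whenever the earlier bound $\min_L\beta_L/\alpha_L$ is finite, $\gamma^*$ is strictly larger, and the ratio can be arbitrarily large. For two reports about one variable, with $\alpha=\mathbf 1$ and confidences $1$ and $\epsilon<1$, the earlier bound is $\epsilon$, while $\gamma^*=1+\epsilon$.

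Without weights, the formula reduces to a count.

**Corollary 3.1.1.** *Let $G$ be unweighted, and let $w$ be the largest number of edges that complete one bramble of its core. Then $\gamma^*(G)=w/(w-1)$ if $w\ge2$, and $\gamma^*(G)=\infty$ otherwise.*

Thus the only unweighted thresholds are $\infty,2,\frac32,\frac43,\dots$. A directed $n$-cycle has threshold $n/(n-1)$, since all its edges complete the bramble formed by the complements of single variables.

**Example 4.** Richardson and Halpern's smoking network has edges $\emptyset\to PS$, $PS\to S$, $PS\to SH$, and $\{S,SH\}\to C$. Its core is empty, so $\gamma^*=\infty$. They then add a study of tanning beds, as an edge $T\to C$. Now no edge is barren.

The bramble with the single member $\{S,SH,C\}$ is completed by three edges. No bramble is completed by four. Indeed, if $\{S,SH\}\to C$ completes a bramble, then some member lies within $\{C,T\}$, which rules out the three edges involving $PS$. And if $\emptyset\to PS$ completes it, then neither edge out of $PS$ does. The new study therefore lowers the threshold from $\infty$ to $3/2$. □

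In general, there is no need to search through brambles.

**Proposition 3.2.** *For rational weights, $\gamma^*(G)$ can be computed in polynomial time.*

### 3.3 The Threshold For Inference

Richardson, Halpern, and De Sa (2023) give a polynomial-time inference algorithm for PDGs of bounded treewidth, provided that $\gamma\le\min_L\beta_L/\alpha_L$. We can replace that bound by $\gamma^*$.

**Theorem 3.3.** *Fix $t$. Suppose we are given a feasible PDG with rational tables and weights whose moral graph has treewidth at most $t$, a rational $\gamma\le\gamma^*$, and $\epsilon>0$. In time polynomial in the input size and $\log(1/\epsilon)$, we can compute the minimum score to within $\epsilon$. We can also compute a distribution $\mu$ that scores within $\epsilon$ of the minimum, factored over a tree decomposition of width at most $t$.*

The usual junction tree algorithm then answers queries about $\mu$. If $\gamma<\gamma^*$, Theorem 3.1(a) guarantees that $D(\mu\|\mu^*)\le\epsilon/\delta$.

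For unweighted simple digraphs, this range cannot be enlarged on even one graph, unless P = NP.

**Theorem 3.4.** *Fix an unweighted simple digraph $G$ and a rational $\gamma>\gamma^*(G)$. Given a feasible PDG on $G$, it is NP-hard to approximate its minimum score to within an inverse-polynomial additive error.*

Here the graph is fixed, and only the value sets and cpds vary. A joint distribution thus has polynomial size, and the difficulty lies entirely in the optimization.

## 4 Consequences for Other Graphical Models

### 4.1 Bayesian Networks

Call $G$ a *conditional BN* if its targets are pairwise disjoint, and there is no cyclic sequence of edges in which each target meets the next source. This allows variables that no edge targets. Richardson and Halpern's Theorem 4.1 shows that BNs are determinate at every $\gamma$. We obtain a converse.

**Theorem 4.1.** *A structure with $\alpha=\mathbf 1$ is determinate at every $\gamma$ if and only if it is a conditional BN. An unweighted structure is determinate at $\gamma=2$ if and only if it is a conditional BN.*

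The two syntactic restrictions that define a BN, acyclicity and at most one cpd for each variable, are thus forced by a single semantic requirement.

### 4.2 Factor Graphs

A factor graph with positive weights can be viewed as a structure with one edge for each factor. That edge has an empty source, and $\alpha_L=\beta_L$ is the weight of the factor. The factor graph's distribution is recovered at $\gamma=1$.

The edges that complete a bramble all lie in one connected component. Conversely, all the edges in a component complete the bramble whose only member is that component. So if the heaviest component has total weight $W>1$, then $\gamma^*=W/(W-1)$. A large connected factor graph therefore sits just below its threshold.

The closest precedents for our methods concern the Bethe and Kikuchi approximations to a factor graph's free energy. Pakzad and Anantharam (2005) and Heskes (2006) give sufficient conditions for these to be convex. Loh and Wibisono (2014) give a sufficient condition in terms of upward-closed families of regions, and prove it necessary in the Bethe case. Ibinson, Linden, and Winter (2007) use upward-closed families and secret sharing to determine all the inequalities among relative entropies of marginals.

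We use both of these devices. However, as Example 2 shows, the convexity of the score does not settle our question. Moreover, a counterexample must be enforced by normalized cpds on the given edges. Brambles and cores are what account for these two differences.

## 5 Discussion

We have shown that one number, computed from the weighted graph, governs whether a PDG is guaranteed to specify a distribution.

- It explains both of the earlier uniqueness theorems. For small $\gamma$ no bramble is heavy enough to matter, and in a BN no edge survives in the core.
- It shows that modularity has a cost. Adding one edge can take the threshold from $\infty$ to nearly 1.
- On unweighted simple digraphs, it is also the boundary between polynomial time and NP-hardness.

Three things remain open. First, $\gamma^*$ is a worst case over value sets, and the threshold for binary variables may be higher. Second, if the core has a leaf, which requires $\alpha\ne\mathbf 1$, we have not settled uniqueness at the single value $\gamma=\gamma^*$. Third, Theorem 3.4 does not extend to all structures. With two reports about one variable, the score above the threshold is concave, so it suffices to try every point mass. We do not know exactly which structures stay tractable.

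## Ethics Statement

This work is theoretical, but it suggests a caution for systems that aggregate information with PDGs. Above the threshold, an optimizer may report a confident conclusion when the opposite conclusion scores equally well. Proposition 3.2 lets a designer test for this risk before seeing any data.

## A Proofs

Put $c_L=\alpha_L-\beta_L/\gamma$. We work with the score divided by $\gamma$, which expands to
$$\Phi(\mu)=\sum_L\frac{\beta_L}{\gamma}\,\mathbb E_\mu\log\frac1{p_L}+\sum_Lc_L\big(H_\mu(F_L)-H_\mu(S_L)\big)-H(\mu).\tag{1}$$
For a bramble of the core, put $c(\mathcal B)=\alpha(\mathcal B)-\beta(\mathcal B)/\gamma$. Let $\theta$ be the largest of $0$ and the numbers $c(\mathcal B)$. Then $\gamma<\gamma^*$ iff $\theta<1$, and $\gamma=\gamma^*$ iff $\theta=1$.

### A.1 Below the Threshold

We first show that barren edges can be ignored.

**Lemma A.1.** *Let $M'$ be obtained from $M$ by deleting a barren edge $L$ and its target. Let $\mu'$ be the marginal of $\mu$ on the remaining variables. Then*
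$$[\![M]\!]_\gamma(\mu)\ge[\![M']\!]_\gamma(\mu')+\min(\beta_L,\gamma)\,D(\mu\|\mu'p_L),$$
*with equality when $\mu=\mu'p_L$.*

*Proof.* Let $x=\mathbb E_sD(\mu(T_L\mid s)\|p_L(T_L\mid s))$ and $y=H_\mu(T_L\mid S_L)-H_\mu(T_L\mid N\setminus T_L)$. Both are nonnegative, and $x+y=D(\mu\|\mu'p_L)$. Since $\alpha_L=1$, the chain rule gives $[\![M]\!]_\gamma(\mu)=[\![M']\!]_\gamma(\mu')+\beta_Lx+\gamma y$. ∎

So the optimal distributions of $M$ are those of its core, extended by the deleted cpds, and the minimum scores agree. For the rest of this subsection, all graphs and edges are those of the core.

A *tree decomposition* $\mathcal T$ is a tree of sets of variables, called *bags*. Adjacent variables must share a bag, and the bags containing any given variable must form a nonempty subtree. Each link of the tree has a *separator*, the intersection of its two bags. Every clique, and so every family, lies in a bag. For a set function $g$, write
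$$g(\mathcal T)=\sum_{\text{bags }B}g(B)-\sum_{\text{separators }Q}g(Q),$$
counting with multiplicity. Let $h(\mu)$ be this quantity for $g=H_\mu$. We use two known facts.

- The distribution $\bar\mu=\prod_B\mu(B)/\prod_Q\mu(Q)$ has the same bag marginals as $\mu$, and $H(\bar\mu)=h(\mu)\ge H(\mu)$. Any distributions on the bags that agree on the separators extend to a joint distribution by this formula (see Koller and Friedman 2009).
- One can find, in polynomial time, a tree decomposition $\mathcal T_0$ in which every separator is a clique, and $B\setminus Q$ is connected or empty for every bag $B$ and every clique $Q$ (Tarjan 1985). The empty set counts as a clique.

A *refinement* of $\mathcal T_0$ replaces each bag by a tree decomposition of the subgraph it induces. Each old link is reattached at new bags that contain its separator. In particular, $\mathcal T_0$ is a refinement of itself. The next lemma is where brambles enter.

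**Lemma A.2.** *Let $\mathcal T$ be a refinement of $\mathcal T_0$, and let $g$ be a monotone set function with $g(\emptyset)=0$. Then $g(\mathcal T)\ge0$ and*
$$\sum_Lc_L\big(g(F_L)-g(S_L)\big)\le\theta\,g(\mathcal T).$$

*Proof.* Since $g=\int_0^\infty\mathbf 1[g>t]\,dt$, we may assume that $g$ is the indicator of an upward-closed family $U$ with $\emptyset\notin U$. The bags in $U$, together with the links whose separators are in $U$, form a forest $\mathcal T[U]$. The number $g(\mathcal T)$ counts its components, and so is nonnegative.

Consider $\mathcal T_0$ first. If a clique $R$ is in $U$, then the bags containing $R$ all belong to one component of $\mathcal T_0[U]$. We say that $R$ *lives* there. Call a component *occupied* if some family lives in it.

Fix an occupied component $\tau$, and let $N_\tau$ be the union of its bags. Let $Q\notin U$ be a clique. No member of $U$ is contained in $Q$. So $B\setminus Q$ is nonempty and connected for each bag $B$ of $\tau$, and linked bags of $\tau$ share a variable outside $Q$. Hence $N_\tau\setminus Q$ is nonempty and connected. Define
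$$\mathcal B_\tau=\{N_\tau\setminus Q:\ Q\text{ is a clique and }Q\notin U\}.$$

We claim that a clique $R$ covers $\mathcal B_\tau$ iff it lives in $\tau$. There are three cases.

1. If $R$ lives in $\tau$, then $R\subseteq N_\tau$, and $R$ is contained in no $Q\notin U$. So $R$ covers $\mathcal B_\tau$.
2. If $R\notin U$, then $R$ misses the member $N_\tau\setminus R$.
3. If $R$ lives in another component, then the path from $\tau$ to that component begins with a link whose separator $Q$ is not in $U$. This $Q$ is a clique, and $R\cap N_\tau\subseteq Q$. So $R$ misses the member $N_\tau\setminus Q$.

Since $\tau$ is occupied, some clique covers $\mathcal B_\tau$, which is therefore a bramble. If $F_L$ lives in $\tau$ and $S_L\in U$, then $S_L$ also lives in $\tau$. So the edges that complete $\mathcal B_\tau$ are exactly those for which $F_L$ lives in $\tau$ and $S_L\notin U$. The left side of the inequality thus equals $\sum_\tau c(\mathcal B_\tau)$, which is at most $\theta$ times the number of occupied components.

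Finally, map each bag of $\mathcal T[U]$ to the bag of $\mathcal T_0$ that it came from. This sends each component of $\mathcal T[U]$ into a single component of $\mathcal T_0[U]$. Every occupied component is reached, because a family contained in an old bag is contained in one of the bags that replace it. So there are at most $g(\mathcal T)$ occupied components. ∎

**Theorem 3.1(a).** *If $\gamma<\gamma^*$, the optimum $\mu^*$ is unique, and the excess score of $\mu$ is at least $\delta D(\mu\|\mu^*)$.*

*Proof.* Suppose first that $G$ is a core. Let $\mu_0$ be optimal, let $\mu_1$ have finite score, and put $\rho=(1-\lambda)\mu_0+\lambda\mu_1$, where $0<\lambda<1$. Define
$$g(R)=H_\rho(R)-(1-\lambda)H_{\mu_0}(R)-\lambda H_{\mu_1}(R).$$
This is the mutual information between $R$ and the coin that chooses between $\mu_0$ and $\mu_1$. It is therefore monotone, and $g(\emptyset)=0$.

Using the tree $\mathcal T_0$, let $J=h(\rho)-(1-\lambda)H(\mu_0)-\lambda H(\mu_1)$. Since $h\ge H$, we have both
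$$J\ge g(\mathcal T_0)\qquad\text{and}\qquad J\ge g(N)\ge\lambda D(\mu_1\|\rho).$$
The distributions $\bar\rho$ and $\rho$ agree on every family. So (1) and Lemma A.2 give
$$\Phi(\bar\rho)-(1-\lambda)\Phi(\mu_0)-\lambda\Phi(\mu_1)=\sum_Lc_L\big(g(F_L)-g(S_L)\big)-J\le-(1-\theta)J.$$
As $\Phi(\bar\rho)\ge\Phi(\mu_0)$, it follows that $\Phi(\mu_1)-\Phi(\mu_0)\ge(1-\theta)D(\mu_1\|\rho)$. Letting $\lambda\to0$ proves the inequality with $\delta=\gamma(1-\theta)$.

For general $G$, restore the barren edges one at a time, using Lemma A.1 and the identity $D(\mu\|\mu_0p_L)=D(\mu'\|\mu_0)+D(\mu\|\mu'p_L)$. Uniqueness follows from the inequality. ∎

**Proposition 3.2.** *The threshold can be computed in polynomial time.*

*Proof.* Let $\mathcal P$ consist of $\emptyset$, the sources and families, and the bags and separators of $\mathcal T_0$. For $g:\mathcal P\to\mathbb R$, put $\alpha(g)=\sum_L\alpha_L(g(F_L)-g(S_L))$, and define $\beta(g)$ likewise. We claim that $\gamma^*$ is the value of the polynomial-size linear program
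$$\min\{\beta(g):\ g\text{ is monotone on }\mathcal P,\ \ g(\emptyset)=0,\ \ \alpha(g)-g(\mathcal T_0)\ge1\}.$$

A feasible $g$ extends to a monotone function on all sets, by taking the maximum over subsets in $\mathcal P$. For every finite $\gamma\le\gamma^*$, Lemma A.2 gives $\alpha(g)-\beta(g)/\gamma\le g(\mathcal T_0)$, so $\beta(g)\ge\gamma$. The value is thus at least $\gamma^*$.

Conversely, suppose that $\alpha(\mathcal B)>1$, and let $g$ be the indicator of the covers of $\mathcal B$. The bags that meet a connected set form a subtree, and the separators of that subtree also meet the set. Intersecting these subtrees, we see that the covering bags form a subtree whose separators are covers. It is nonempty, because some family is a cover. So $g(\mathcal T_0)=1$, and $g/(\alpha(\mathcal B)-1)$ is feasible with value $\beta(\mathcal B)/(\alpha(\mathcal B)-1)$. ∎

### A.2 At and Above the Threshold

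A PDG on the core extends to $G$ by giving each deleted variable a single value. So we may assume that $G$ is a core.

We distribute shares as in the scheme of Ito, Saito, and Nishizeki (1987). The difficulty is to force all the copies of a share to agree, because a cpd cannot forbid a value of its own source. We have it raise an alarm instead, and pass the alarm along until it causes a contradiction.

**Construction A.1.** We are given nonempty connected sets $C_1,\dots,C_k$, and finite sets $R_i$ with positive distributions $\nu_i$. We may also be given a *test*, consisting of a nonempty set $A\subseteq\prod_iR_i$ and an edge $L_0$ whose family meets every $C_i$. If there is no test, put $A=\prod_iR_i$. Fix an order on the variables.

*Shares.* Each variable in $C_i$ has a coordinate in $R_i$, its copy of share $i$. The cpd $p_L$ gives a common value to all the copies of share $i$ in $T_L$. If $S_L$ meets $C_i$, this is the value of the first copy in $S_L$. Otherwise, if $T_L$ meets $C_i$, the value is sampled independently from $\nu_i$, and we say that $L$ *draws* $i$.

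*Alarms.* For each non-leaf $L$, choose $t_L\in T_L$ as follows. If $T_L$ meets the target of another edge, call $L$ *contested*, and take $t_L$ in that intersection. Otherwise, choose $t_L$ together with an edge $\sigma(L)$ whose source contains $t_L$. Give $t_L$ a further coordinate $a_L\in\{0,1,2\}$.

Any edge $L$ is *triggered* if at least one of the following holds:

- two copies of a share in $S_L$ disagree;
- $a_K\ne0$ for some $K$ with $\sigma(K)=L$;
- $L=L_0$, and the first copies of the shares in $F_L$ form a tuple outside $A$.

After setting the shares, $p_L$ sets the alarms in $T_L$. It sets $a_K=0$ for $K\ne L$. If $L$ is not a leaf, it sets $a_L=1$ when $L$ is triggered, and $a_L=0$ otherwise.

There is one exception. Mark one edge on each cycle of the partial function $\sigma$. Suppose that $L$ lies on such a cycle, and that its predecessor $K$ on the cycle has $a_K\ne0$. Then $p_L$ sets $a_L=3-a_K$ if $L$ is marked, and $a_L=a_K$ if it is not. □

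Call a world *quiet* if it gets positive probability from every cpd and triggers no leaf.

**Lemma A.3.** *The quiet worlds are exactly those in which all alarms are $0$ and, for some $r\in A$, every copy of share $i$ equals $r_i$.*

*Proof.* Worlds of this form are clearly quiet. Conversely, consider a quiet world. In it, a non-leaf $L$ is triggered iff $a_L\ne0$. A contested edge is not triggered, because another edge sets its alarm to $0$. No leaf is triggered either. So if $L$ is triggered, then $\sigma(L)$ is defined, and is triggered as well.

Iterating, we would reach a cycle of $\sigma$ on which all alarms are nonzero. Going once around it gives $a=3-a$, which is impossible. So no edge is triggered, and all alarms are $0$. It follows that the copies of a share agree within each family. Since $C_i$ is connected, they agree everywhere. The test gives $r\in A$. ∎

We identify a distribution on quiet worlds with the distribution of $r$. Write $r[R]$ for the shares $r_i$ such that $C_i$ meets $R$. For such distributions, (1) becomes
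$$\Phi(\mu)=\sum_L\frac{\beta_L}\gamma\sum_{i:\,L\text{ draws }i}\mathbb E\log\frac1{\nu_i(r_i)}+\sum_Lc_L\big(H(r[F_L])-H(r[S_L])\big)-H(r).\tag{2}$$

**Theorem 3.1(b, c).** *Uniqueness fails above $\gamma^*$, both for a consistent PDG and for a positive one. If the core has no leaves, it fails for a consistent PDG at $\gamma^*$.*

*Proof.* Choose a bramble $\mathcal B=\{C_1,\dots,C_k\}$ with $c(\mathcal B)=\theta\ge1$. Apply the construction with $R_i=\mathbb Z_2$, uniform $\nu_i$, and no test.

The group $\mathbb Z_2^k$ acts on worlds, its $i$th generator flipping all the copies of share $i$. This action preserves the cpds and the score, so a unique optimum would have to be invariant. The only invariant distribution on quiet worlds is the uniform one, $\mu_{\rm all}$. It matches every cpd, so the PDG is consistent.

Let $\mu_{\rm even}$ be uniform on the quiet worlds with $\sum_ir_i=0$. Every proper subset of the shares has the same distribution under $\mu_{\rm even}$ and $\mu_{\rm all}$, while the entropy of the full tuple is lower by $\log2$. By (2),
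$$\Phi(\mu_{\rm even})-\Phi(\mu_{\rm all})=(1-c(\mathcal B))\log2.\tag{3}$$

If there are no leaves, then every distribution of finite score is supported on quiet worlds. A unique optimum would then be $\mu_{\rm all}$, and (3) rules this out. This proves (c).

Now suppose that $\gamma>\gamma^*$, so that (3) is negative. We make it costly to trigger a leaf. For each leaf $L$, put $\kappa_L=\min(\beta_L/\gamma,\alpha_L-1)$. This is nonzero, since $L$ is not barren. Fix an integer $m$, and add a coordinate $z_L\in\{1,\dots,m\}$ to a variable in $T_L$. Let $p_L$ sample it uniformly from $\{1,\dots,m_L\}$, where:

- if $\kappa_L>0$, then $m_L=m$ when $L$ is triggered, and $m_L=1$ otherwise;
- if $\kappa_L<0$, then $m_L=1$ when $L$ is triggered, and $m_L=m$ otherwise.

The group acts trivially on the new coordinates. The PDG remains consistent, as we see by extending $\mu_{\rm all}$ with the new cpds. Call its normalized score $\Phi_m$, and keep $\Phi$ for the score without the new coordinates.

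Let $\mu'$ be the marginal of $\mu$ on the old coordinates, and let $f_L$ denote the old coordinates in $F_L$. No other family contains $z_L$. So the chain rule and subadditivity of entropy give
$$\Phi_m(\mu)\ge\Phi(\mu')+\sum_{\text{leaves }L}\mathbb E_{f}\Big[\frac{\beta_L}\gamma\log m_L+\Big(\alpha_L-1-\frac{\beta_L}\gamma\Big)H(z_L\mid f_L=f)\Big].$$
Equality holds if, given the old coordinates, the $z_L$ are independent and each depends only on $f_L$. For $\mu$ of finite score, the entropy in the bracket can be anything in $[0,\log m_L]$. The least value of the bracket is therefore $\kappa_L\log m_L$. It follows that the marginal of any minimizer of $\Phi_m$ minimizes
$$\Psi_m(\mu')=\Phi(\mu')+\log m\sum_{\text{leaves }L}|\kappa_L|\;\mu'(L\text{ is triggered}).$$

Suppose that $\Phi_m$ had an invariant minimizer for arbitrarily large $m$. The marginals $\mu'_m$ of these minimizers satisfy $\Psi_m(\mu'_m)\le\Phi(\mu_{\rm even})$. Now $\Phi$ is bounded below and lower semicontinuous. So a limit point of the $\mu_m'$ is invariant, triggers no leaf, and has $\Phi\le\Phi(\mu_{\rm even})$. It is then supported on quiet worlds and must be $\mu_{\rm all}$, contradicting (3). Hence, for some $m$, no minimizer of $\Phi_m$ is invariant, and there are at least two minimizers.

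For the positive example, fix this $m$, and replace each $p_L$ by $(1-\eta)p_L+\eta\cdot\mathrm{unif}$. The resulting scores $\Phi^\eta$ are invariant, and converge pointwise to $\Phi_m$ as $\eta\to0$. Also, $\liminf\Phi^\eta(\mu_\eta)\ge\Phi_m(\mu)$ whenever $\mu_\eta\to\mu$, because the entropies in (1) are continuous and the terms $\log(1/p_L)$ are nonnegative and convergent. A limit point of invariant minimizers of $\Phi^\eta$ would thus be an invariant minimizer of $\Phi_m$. So for small $\eta>0$, no minimizer of $\Phi^\eta$ is invariant. ∎

### A.3 Inference Proofs

**Theorem 3.3.** *For bounded treewidth and $\gamma\le\gamma^*$, the score can be minimized in polynomial time.*

*Proof.* Find a tree decomposition $\mathcal S$ of the full moral graph with width at most $t$ (Bodlaender 1996). Restricting $\mathcal S$ to each bag of $\mathcal T_0$ gives a refinement $\mathcal T$ of polynomial size. Each of its bags is contained in a bag of $\mathcal S$.

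Let $\Pi$ be the polytope of families of distributions on the bags of $\mathcal T$ that agree on separators and vanish wherever a cpd of the core does. Define $f$ on $\Pi$ by formula (1) for the core, with $h$ in place of the joint entropy. For $\mu$ of finite score, $f$ assigns to its bag marginals the value $\Phi(\bar\mu)\le\Phi(\mu)$. Thus $\min f=\min\Phi$.

We claim that $f$ is convex. Extend two points of $\Pi$ to joint distributions $\mu_0,\mu_1$, and define $g$ as in the proof of Theorem 3.1(a). The value of $f$ at the mixture, minus the mixture of its values, is
$$\sum_Lc_L\big(g(F_L)-g(S_L)\big)-g(\mathcal T)\le(\theta-1)\,g(\mathcal T)\le0.$$

The rest is standard. The ellipsoid method approximately optimizes a linear function over a convex body in polynomial time, given a weak membership oracle and inner and outer balls (Grötschel, Lovász, and Schrijver 1988, Section 4.3). Apply it to the truncated epigraph of $f$. Linear programming supplies the affine hull of $\Pi$ and a relative interior point. The oracle exists because $f$ is a sum of linear terms and multiples of terms $x\log x$. It can therefore be evaluated to any accuracy in polynomial time, and it is bounded and $\frac12$-Hölder with constants of polynomial bit length. The Hölder bound also lets us move the output slightly toward the interior point, making it exactly feasible at negligible cost.

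Finally, multiply the resulting distribution by the deleted cpds, and apply Lemma A.1. Every factor lies within a bag of $\mathcal S$. ∎

For hardness, let $G$ be an unweighted simple digraph, which we again take to be a core. It has no leaves. Every $c_L$ equals $c=1-1/\gamma<1$, and $\gamma>\gamma^*$ means that $cw>1$. We first find shares of a special form.

**Lemma A.4.** *If $cw>1$, then some connected component $N_0$ has disjoint subsets $P_1,\dots,P_k$ with the following properties. Each $C_i=N_0\setminus P_i$ is connected. The number $d_i$ of edges from $P_i$ to $C_i$ is positive, and $c\sum_id_i>1$. Finally, either $k\ge3$, or $k=2$ and $cd_1<1$.*

*Proof.* Take a bramble completed by $w$ edges. Let $N_0$ be its component, and let $v_1,\dots,v_k$ be the distinct sources of those edges. For each $i$, choose a member that misses $v_i$. Let $C_i$ be the component of $N_0\setminus\{v_i\}$ containing that member, and put $P_i=N_0\setminus C_i$. Every edge from $P_i$ to $C_i$ starts at $v_i$. Every completing edge from $v_i$ ends in $C_i$, so $d_i\ge1$ and $\sum_id_i\ge w$.

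For $j\ne i$, the family of a completing edge from $v_j$ meets $C_i$, so $v_j\in C_i$. Given $x\in N_0$, take a shortest path from $x$ to $\{v_i,v_j\}$. If it ends at $v_j$, then it avoids $v_i$, so $x\in C_i$. Otherwise $x\in C_j$. The $P_i$ are therefore disjoint. If $cd_i<1$ for all $i$, then $k\ge2$, and we are done.

Otherwise, some $u=v_i$ has $d\ge1/c>1$ edges into $C_i$. Their targets are distinct, and are connected within $C_i$. So these edges lie in one block $B$ of the moral graph, which is 2-connected and has at least three vertices.

For $b\in B$, let $P^b$ consist of the variables in $N_0$ whose nearest vertex in $B$ is $b$. These sets partition $N_0$. Each is connected and has connected complement, and the only edges between them are the edges of $B$. Since $B\setminus\{u\}$ is connected and has at least two vertices, $B$ has more than $d$ edges, and they have at least two distinct sources. If they have at least three, take the sets $P^b$ for these sources.

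Suppose instead that the only sources are $u$ and $v$. Any other $z\in B$ has two neighbors in $B$, so $u\to z$ and $v\to z$ are both edges. Fix such a $z$. Put $C_1=P^u$ if $v\to u$ is an edge, and $C_1=P^u\cup P^z$ if it is not. Take $P_1=N_0\setminus C_1$ and $P_2=P^u$. Then $d_1=1$ and $d_2\ge d$, as required. ∎

**Theorem 3.4.** *On a fixed unweighted simple digraph with $\gamma>\gamma^*$, approximating the minimum score is NP-hard.*

*Proof.* Apply Construction A.1 to the sets $C_i$ of Lemma A.4. The edges that draw $i$ are the $d_i$ edges from $P_i$ to $C_i$. Their sources hold all the other shares, which we denote by $r_{-i}$. Any one of these edges can serve as $L_0$. Every distribution of finite score is supported on quiet worlds, and (2) reads
$$\Phi(\mu)=\sum_id_i\Big[\frac1\gamma\,\mathbb E\log\frac1{\nu_i(r_i)}+c\,H(r_i\mid r_{-i})\Big]-H(r).\tag{4}$$

Since $G$ is fixed, the tables have size polynomial in $\max_i|R_i|$. Implicit constants below depend only on $G$ and $\gamma$. We use Pinsker's inequality, and the fact that the best guess of $Y$ from $X$ errs with probability at most $H(Y\mid X)$. The latter follows from $1-q\le\log(1/q)$.

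*Case $k\ge3$.* Deciding whether a partial $n\times n$ Latin square has a completion is NP-complete (Colbourn 1984). Take $R_i=\mathbb Z_n$ and uniform $\nu_i$. Let $A$ consist of those $r$ for which cell $(r_1,r_2)$ is empty or contains $r_3+\dots+r_k$.

Put $d=\sum_id_i$, and write $H(r)=\sum_i\frac{d_i}d\big(H(r_{-i})+H(r_i\mid r_{-i})\big)$. Then (4) equals a known constant plus
$$\sum_i\frac{d_i}d\Big[(cd-1)\,H(r_i\mid r_{-i})+D\big(\mu(r_{-i})\,\|\,\mathrm{unif}\big)\Big].\tag{5}$$
All these terms are nonnegative. If $\Lambda$ is a completion, they all vanish for the uniform distribution on $\{r:\Lambda(r_1,r_2)=r_3+\dots+r_k\}$.

Conversely, put $q=n^{k-1}$, and suppose that (5) is at most $\eta/q^2$, for a sufficiently small constant $\eta>0$. A *line* is obtained by fixing all the shares but one. By Pinsker's inequality, every line has probability between $0.9/q$ and $1.1/q$. By the guessing bound, less than $0.1/q$ of this lies off its likeliest point. So every line contains exactly one point with probability above $0.8/q$. Among these points, those with $r_i=0$ for all $i\ge4$ form a Latin square. They lie in $A$, so this square is a completion.

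*Case $k=2$.* We adapt an idea used for minimum-entropy coupling by Kovačević, Stanojević, and Šenk (2015). We are given positive integers $s_1,\dots,s_n$ in unary, whose total $W$ is divisible by $m$. Deciding whether they can be split into $m$ groups of equal sum is NP-complete, since it includes 3-Partition (Garey and Johnson 1979).

Put $\pi(j)=s_j/W$ and $b_i=cd_i$, so that $b_1<1<b_1+b_2$. Take $R_1=\{1,\dots,n\}$ and $R_2=\{1,\dots,m\}$, with no test. Let $\nu_1\propto\pi^{\gamma(1-b_1)/d_1}$, and let $\nu_2$ be uniform. Then (4) equals a known constant plus
$$(b_1+b_2-1)\,H(r_2\mid r_1)+(1-b_1)\,D\big(\mu(r_1)\|\pi\big)+b_1\,D\big(\mu(r_2)\|\mathrm{unif}\big).\tag{6}$$
An equal split makes all three terms vanish.

Conversely, suppose that (6) is at most $\eta/W^2$, and assign each item to its likeliest group. By the guessing bound and Pinsker's inequality, every group has $\pi$-probability within $O(\sqrt\eta/W)$ of $1/m$. Both numbers are multiples of $1/W$, so for small $\eta$ they are equal.

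We can round $\nu_1$ to a rational distribution with relative error much smaller than $\eta/W^2$. This changes each finite score by at most a constant times that error, and so preserves the gap.

In both cases, the known constant can be computed to the required accuracy, and the gap is inverse polynomial. ∎

### A.4 Bayesian Network Proofs

**Theorem 4.1.** *With $\alpha=\mathbf 1$, the conditional BNs are exactly the structures that are determinate at every $\gamma$. In the unweighted case, it suffices to test $\gamma=2$.*

*Proof.* In a conditional BN, the last edge in a topological order is barren, and deleting it leaves a conditional BN. So the core has no edges, and $\gamma^*=\infty$.

Suppose that $G$ is not a conditional BN. Edges that share a target variable or lie on a cycle are never deleted, since the first of them to go would not be a leaf. So the core is not a conditional BN either. We find a bramble of the core that two edges complete.

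If two edges share a target variable $v$, take $\{\{v\}\}$. Otherwise, take a shortest cycle $L_1,\dots,L_n$, and choose $t_i\in T_{L_i}\cap S_{L_{i+1}}$, with indices modulo $n$. Then $n\ge2$, and the $t_i$ are distinct. By minimality, $S_{L_i}$ contains no $t_j$ other than $t_{i-1}$. So $L_1$ and $L_2$ both complete the bramble $\{\{t_1\},\{t_2,\dots,t_n\}\}$.

Hence $\gamma^*<\infty$, and $\gamma^*\le2$ if $G$ is unweighted. Parts (b) and (c) of Theorem 3.1 finish the proof. ∎
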